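# On the number of objectives needed to separate quadratic growth from essential efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under directional metric subregularity, a feasible point of a smooth multiobjective problem satisfies the quadratic growth condition if and only if it is an essential local efficient solution of second order. We determine how far this assumption can be weakened. We find the weakest condition on the constraints under which the equivalence holds for all $C^2$ objectives, and show that in $n$ variables it suffices to test it with $n+1$ quadratic objectives. For $n\ge2$ this number is optimal: there is a single smooth inequality constraint for which the equivalence holds for every problem with at most $n$ objectives and fails for one with $n+1$. For growth of a fixed integer order $q\ge3$ and $C^q$ objectives, the corresponding number is $\Theta(n^{q-1})$. This lower bound already holds for a quadratic constraint mapping and a compact convex constraint set.

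**Keywords:** Essential local efficient solutions, quadratic growth, weakest constraint qualification, metric subregularity, number of objectives

## 1. Introduction

Second-order sufficient conditions usually prove more than quadratic growth on the feasible set. They show that at every nearby point, feasible or not, either an objective or the constraint violation has increased quadratically. Points with this stronger property were called essential by Penot [1]; see also [2], [3]. Such conditions can therefore characterize quadratic growth only when the two properties coincide.

We study this coincidence for the problem

$$\mathrm{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\},\tag{MP}$$

where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$ and $C\subset\mathbb R^p$ is closed.

For $m=1$, the two properties are equivalent if $x\rightrightarrows g(x)-C$ is metrically subregular [2], and Benko *et al.* [3, Section 3] showed that subregularity in the critical directions is enough. V.-T. Nguyen and T.-Y. Nguyen [4] introduced essential local efficient solutions for (MP). They proved the equivalence for every $m$ under the same directional assumption [4, Proposition 3.2] and gave a sufficient multiplier condition [4, Theorem 3.4]. Directional subregularity also underlies the recent necessary conditions in [5], [6]. Weakest constraint qualifications for first-order multiobjective optimality conditions were obtained in [7], [8]. We know of no earlier work that identifies the weakest assumption for the above equivalence or its dependence on $m$.

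For $n\ge2$ we prove the following results.

- The equivalence holds for all $C^2$ objectives if and only if an Abadie-type condition on sequences is satisfied. If it fails, then it fails for $n+1$ quadratic objectives (Theorem 3.2).
- For each $M\in\{2,\dots,n+1\}$ there is a single smooth inequality for which the equivalence first fails with exactly $M$ objectives. The same can happen for systems that are Hölder subregular with every exponent less than one (Theorem 3.5).
- For growth of order $q\ge3$ and $C^q$ objectives, the number that replaces $n+1$ lies between $\lfloor n/(5(q-1)^3)\rfloor^{q-1}$ and $\binom{n+q-1}{n}$ (Corollary 4.3). For fixed $q$, both bounds are of order $n^{q-1}$.

Thus the known sufficient assumption is the same for scalar and vector problems, but the exact assumption is not.

Two ideas come from other areas. The limits that we attach to sequences are points of the astral space of Dudík, Schapire and Telgarsky [9], and our upper bound is a quantitative relative of their first-countability theorem. The higher-order lower bound adapts Erickson's adversary for linear satisfiability problems [10]. It uses an error-correcting code, as Ailon and Chazelle [11] did in that setting.

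Section 2 collects definitions and three lemmas. Section 3 gives the weakest constraint qualification and the exact second-order threshold. Section 4 treats higher orders, and Section 5 concludes.

## 2. Preliminaries

Throughout, $n\ge2$ and $q\ge2$ are integers, $\|\cdot\|$ is the Euclidean norm, and $B_\delta$ is the open ball of radius $\delta$ about the origin. We write $a_k\le o(b_k)$ if $\limsup a_k/b_k\le0$.

After translations, the reference point is $0$ and $f(0)=0$. A *constraint system* is a pair $(g,C)$ as in (MP) with $g(0)\in C$. We put

$$S:=g^{-1}(C),\qquad \rho(x):=\operatorname{dist}(g(x),C),\qquad \psi(x):=\max_{1\le i\le m}f_i(x).$$

Let $\mathcal P_q$ be the space of polynomials on $\mathbb R^n$ of degree at most $q$ that vanish at $0$. If $f_i$ is of class $C^q$, then $\hat f_i\in\mathcal P_q$ denotes its Taylor polynomial at $0$. A *null sequence* is a sequence of nonzero points converging to $0$.

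**Definition 2.1.** (i) The *growth condition of order $q$* holds if there are $\beta,\delta>0$ such that
$$\psi(x)\ge\beta\|x\|^q\quad\forall x\in S\cap B_\delta.$$

(ii) The origin is an *essential local efficient solution of order $q$*, or briefly *essential of order $q$*, if there are $\gamma,\delta>0$ such that
$$\max\{\psi(x),\rho(x)\}\ge\gamma\|x\|^q\quad\forall x\in B_\delta.$$

For $q=2$ these are the notions of [4, Definition 3.1]. Clearly (ii) implies (i).

**Definition 2.2.** A null sequence $(x_k)$ has the *$q$-profile* $\ell:\mathcal P_q\to[-\infty,\infty]$ if

$$\ell(P)=\lim_{k\to\infty}\frac{P(x_k)}{\|x_k\|^q}\quad\forall P\in\mathcal P_q.$$

A $q$-profile is *feasible* if it is the profile of a null sequence in $S$. It is *almost feasible* if it is the profile of a null sequence with $\rho(x_k)=o(\|x_k\|^q)$.

The first lemma is a form of the compactness and representation results of [9, Section 4]. We include its short proof.

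**Lemma 2.3.** *Let $(\xi_k)$ be a sequence of linear functionals on a real vector space $V$ of dimension $D<\infty$. Along a subsequence, there are a basis $P_1,\dots,P_D$, an index $0\le r\le D$ and real numbers $c_{r+1},\dots,c_D$ such that*

$$\xi_k(P_i)\to+\infty\ \ (i\le r),\qquad \frac{\xi_k(P_{i+1})}{\xi_k(P_i)}\to0\ \ (i<r),\qquad \xi_k(P_i)\to c_i\ \ (i>r).\tag{1}$$

*Whenever (1) holds, $\xi_k(P)$ converges in $[-\infty,\infty]$ for every $P\in V$. The limit depends only on $P$, the basis, $r$ and the $c_i$.*

*Proof.* We use induction on $D$. If $(\xi_k)$ has a bounded subsequence, take a convergent one and $r=0$. Otherwise we may assume that $\|\xi_k\|\to\infty$ and $\xi_k/\|\xi_k\|\to\xi\ne0$. Choose $P_1$ with $\xi(P_1)=1$. Then $\xi_k(P_1)\to+\infty$, and $\xi_k(P)/\xi_k(P_1)\to0$ for $P\in\ker\xi$. The induction hypothesis applied to $\ker\xi$ gives (1).

Let $P=\sum a_iP_i$. If $a_1=\dots=a_r=0$, then $\xi_k(P)\to\sum_{i>r}a_ic_i$. Otherwise the limit is infinite and has the sign of the first nonzero $a_i$. □

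In particular, every null sequence has a subsequence with a $q$-profile.

**Lemma 2.4.** *Let $f$ be of class $C^q$.*

(i) *The growth condition of order $q$ fails if and only if some feasible $q$-profile $\ell$ satisfies $\ell(\hat f_i)\le0$ for all $i$.*

(ii) *The origin is not essential of order $q$ if and only if some almost feasible $q$-profile $\ell$ satisfies $\ell(\hat f_i)\le0$ for all $i$.*

*Proof.* Growth fails exactly when $\psi(x_k)\le o(\|x_k\|^q)$ for some null sequence in $S$. The origin is not essential exactly when this inequality holds for some null sequence with $\rho(x_k)=o(\|x_k\|^q)$. Pass to a subsequence with a profile and use $f_i(x)-\hat f_i(x)=o(\|x\|^q)$. □

The last lemma is standard. For $C^2$ functions $h_1,\dots,h_m$ vanishing at $0$ and a vector $u\ne0$, put

$$I(u):=\{i:\langle\nabla h_i(0),u\rangle=0\},$$
$$W(u):=\{w:\langle\nabla h_i(0),w\rangle+\tfrac12\nabla^2h_i(0)(u,u)\le0\ \ \forall i\in I(u)\}.$$

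**Lemma 2.5.** (i) *If a null sequence satisfies $x_k/\|x_k\|\to u$ and $\max_ih_i(x_k)\le o(\|x_k\|^2)$, then $\langle\nabla h_i(0),u\rangle\le0$ for all $i$, and $W(u)\neq\varnothing$.*

(ii) *If $\langle\nabla h_i(0),u\rangle\le0$ for all $i$ and $w\in W(u)$, then $\max_ih_i(su+s^2w)\le o(s^2)$ as $s\downarrow0$.*

*Proof.* Part (ii) and the first assertion of (i) follow from Taylor's formula. In (i), that formula also gives
$$\langle\nabla h_i(0),x_k/\|x_k\|^2\rangle+\tfrac12\nabla^2h_i(0)(u,u)\le o(1).$$
The right-hand sides for which a finite system of linear inequalities is solvable form a closed set. Hence $W(u)\ne\varnothing$. □

## 3. The weakest constraint qualification and the second-order threshold

**Definition 3.1.** Let $(g,C)$ be a constraint system.

(i) The system satisfies $(\mathrm{CQ}_q)$ if every almost feasible $q$-profile is feasible.

(ii) A *witness of order $q$* is a $C^q$ mapping $f$ for which the growth condition of order $q$ holds but the origin is not essential of order $q$. The least number of components of a witness is denoted by $m_q(g,C)$. We put $m_q(g,C)=\infty$ if there is no witness.

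(iii) $N(n,q)$ is the supremum of the finite values of $m_q(g,C)$ over all constraint systems in $n$ variables.

Components may be repeated. Hence the two properties in Definition 2.1 coincide for all problems with $m$ objectives of class $C^q$ if and only if $m<m_q(g,C)$.

**Theorem 3.2.** *For any constraint system, the following statements are equivalent:*

(i) *$(\mathrm{CQ}_q)$ holds.*

(ii) *There is no witness of order $q$.*

(iii) *There is no witness of order $q$ consisting of $\binom{n+q-1}{n}$ polynomials from $\mathcal P_q$.*

*In particular, $N(n,q)\le\binom{n+q-1}{n}$ and $N(n,2)\le n+1$.*

*Proof.* Lemma 2.4 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial.

(iii) ⇒ (i): Let $\ell$ be an almost feasible profile, generated by $(x_k)$. Put $\xi_k(P):=P(x_k)/\|x_k\|^q$ and
$$V:=\mathcal P_{q-1},\qquad D:=\dim V=\binom{n+q-1}{n}-1.$$
We may assume that $x_k/\|x_k\|\to u$ and that (1) holds on $V$. Since $\xi_k(\langle u,\cdot\rangle)\to+\infty$, we have $r\ge1$.

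Let $H(x):=\langle u,x\rangle^q$, so that $\ell(H)=1$. For $j\in\mathbb N$, let $f^j$ have the $D+1$ components

$$jP_{i+1}-P_i\ \ (1\le i<r),\qquad jH-P_r,\qquad P_i-c_iH\ \ (r<i\le D),\qquad -\sum_{i>r}(P_i-c_iH).$$

The profile $\ell$ equals $-\infty$ on the first $r$ components and $0$ on the others. By Lemma 2.4, the origin is not essential for $f^j$. By (iii), the growth condition fails for $f^j$ as well. Hence there is $y_j\in S$ with

$$0<\|y_j\|<j^{-r-1},\qquad \max_if_i^j(y_j)\le\|y_j\|^q/j.$$

Put $\eta_j(P):=P(y_j)/\|y_j\|^q$. Then $|\eta_j(H)|\le1$ and

$$\eta_j(P_i)\ge j\eta_j(P_{i+1})-1\ \ (i<r),\qquad \eta_j(P_r)\ge j\eta_j(H)-1,\tag{2}$$

$$|\eta_j(P_i)-c_i\eta_j(H)|\le D/j\ \ (i>r).\tag{3}$$

From now on, $j$ runs through a subsequence along which $y_j/\|y_j\|\to v$. We claim that $v=u$. Let
$$b_i:=\langle\nabla P_i(0),v\rangle=\lim_j\|y_j\|^{q-1}\eta_j(P_i).$$
By (3), $b_i=0$ for $i>r$. Downward induction in (2) gives $\eta_j(P_i)\ge-(r+1)j^r$ for $i\le r$. Since $\|y_j\|^{q-1}\le j^{-r-1}$, we get $b_i\ge0$ for $i\le r$. Multiplying the first inequality in (2) by $\|y_j\|^{q-1}/j$ and passing to the limit gives $b_{i+1}\le0$ for $i<r$. Thus $b_1\ge0$ and $b_2=\dots=b_D=0$.

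By (1), the numbers $\langle\nabla P_i(0),u\rangle=\lim_k\|x_k\|^{q-1}\xi_k(P_i)$ are likewise nonnegative for $i=1$ and zero for $i\ge2$. The map $w\mapsto(\langle\nabla P_i(0),w\rangle)_{i\le D}$ is injective, because $V$ contains all linear forms. Since $u$ and $v$ are unit vectors, the claim follows.

Consequently $\eta_j(H)\to1$. Now (2) and (3) show that $(\eta_j)$ satisfies (1) with the same basis, index and constants as $(\xi_k)$. By Lemma 2.3, $\eta_j(P)\to\ell(P)$ for all $P\in V$. If $Q$ is homogeneous of degree $q$, then both $\eta_j(Q)$ and $\xi_k(Q)$ tend to the finite number $Q(u)$. Therefore $(y_j)$ has the profile $\ell$, and $\ell$ is feasible. □

**Remark 3.3.** Metric subregularity in a unit direction $u$ means that, for some $\kappa>0$, we have $\operatorname{dist}(x,S)\le\kappa\rho(x)$ for all small $x\neq0$ with $x/\|x\|$ close to $u$. A direction $u$ is *critical* if $\nabla g(0)u$ lies in the contingent cone $T_C(g(0))$ and $\langle\nabla f_i(0),u\rangle\le0$ for all $i$.

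Let $(x_k)$ have the profile $\ell$, with $\rho(x_k)=o(\|x_k\|^q)$ and $x_k/\|x_k\|\to u$. Then $\nabla g(0)u\in T_C(g(0))$. Subregularity in the direction $u$ gives

$$\operatorname{dist}(x_k,S)=o(\|x_k\|^q),\tag{4}$$

so nearest points to $x_k$ in $S$ also have the profile $\ell$. Hence subregularity in all unit directions with $\nabla g(0)u\in T_C(g(0))$ implies $(\mathrm{CQ}_q)$. If in addition $\ell(\hat f_i)\le0$ for all $i$, then $u$ is critical. Lemma 2.4 thus recovers the equivalence in [4, Proposition 3.2].

The condition $(\mathrm{CQ}_2)$ does not even require (4).

**Example 3.4.** Let $n=2$, $g(x)=(x,0)$ and
$$C=\{(t,t^{3/2},0):0\le t\le1\}\cup\{(t,2t^{3/2},t^3):0\le t\le1\}.$$
Then $S=\{(t,t^{3/2}):0\le t\le1\}$. A null sequence with $\rho(x_k)=o(\|x_k\|^2)$ has a subsequence of the form $(t_k,ct_k^{3/2})+o(t_k^2)$ with $c\in\{1,2\}$. All such sequences have the same $2$-profile, so $(\mathrm{CQ}_2)$ holds. At $x=(t,2t^{3/2})$, however, $\rho(x)\le t^3$, while $\operatorname{dist}(x,S)$ is of exact order $t^{3/2}$.

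We now show that the bound $n+1$ is attained, and that the linear error bound in Remark 3.3 cannot be replaced by a slightly weaker one.

**Theorem 3.5.** *Let $2\le M\le n+1$.*

(i) *There is a semialgebraic $C^3$ function $g:\mathbb R^n\to\mathbb R$ with $m_2(g,\mathbb R_-)=M$. If $M\le n$, it can be taken to be a polynomial of degree six.*

(ii) *Let $\theta:\mathbb R_+\to\mathbb R_+$ be $1$-Lipschitz and positive on $(0,\infty)$, with $\theta(s)=o(s)$ as $s\downarrow0$. There is a constraint system with linear $g$ such that $m_2(g,C)=M$ and*
$$\theta(\operatorname{dist}(x,S))\le\sqrt2\,\rho(x)\quad\forall x\in\mathbb R^n.$$

*In particular, $N(n,2)=n+1$.*

*Proof.* If $M\le n$, put $r:=M-1$ and $\tau(t):=t^2$. If $M=n+1$, put $r:=n-1$ and $\tau(t):=\max\{t,0\}^2$. Write $x=(t,y,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^{n-1-r}$ and let

$$S:=\{(t,y,z):\|y\|\ge\tau(t)\}.$$

Note that $\operatorname{dist}(x,S)\le t^2$. We first show that $m_2(g,C)=M$ for every system with feasible set $S$ and $\rho(x)=o(\|x\|^2)$.

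*Step 1: $M$ objectives suffice.* Take the $r+1$ objectives
$$y_1,\ \dots,\ y_r,\quad \|z\|^2-\sum_{i=1}^ry_i,$$
and add the objective $-t$ if $M=n+1$. The first $r+1$ objectives sum to $\|z\|^2$. Hence
$$0\le\|z\|^2\le(r+1)\psi(x),\qquad -r\psi(x)\le y_i\le\psi(x).$$
On $S\cap B_1$ we have $t^2\le\|y\|$, unless $M=n+1$ and $t<0$, in which case $t^2\le-t\le\psi(x)$. Therefore, on $S\cap B_1$,
$$\|x\|^2\le\psi(x)+2\|y\|+\|z\|^2\le(r+2+2r^{3/2})\psi(x).$$
So quadratic growth holds. The origin is not essential, since $\psi(t,0,0)=0$ and $\rho(t,0,0)=o(t^2)$ as $t\downarrow0$.

*Step 2: fewer objectives do not suffice.* Let $f$ be of class $C^2$ with $m<M$ components, and suppose that the origin is not essential of order two. Apply Lemma 2.5(i) with $h_i=f_i$. We obtain a unit vector $u=(u_t,u_y,u_z)$ with $\langle\nabla f_i(0),u\rangle\le0$ for all $i$ and $W(u)\ne\varnothing$.

For each $w\in W(u)$, the curve $x(s)=su+s^2w$ satisfies $\psi(x(s))\le o(s^2)$. Since $\psi$ is locally Lipschitz, quadratic growth fails as soon as $\operatorname{dist}(x(s),S)=o(s^2)$ for one such curve. This happens in each of the following cases.

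- If $u_y\ne0$, then $x(s)\in S$ for small $s>0$.
- If $u_t=0$, then $\operatorname{dist}(x(s),S)=O(s^4)$.
- If $u_y=0$ and $w$ can be chosen with $\|w_y\|>u_t^2$, then $x(s)\in S$ for small $s>0$.

In the remaining case, $u_t\ne0$ and $w_y$ is bounded on the nonempty polyhedron $W(u)$. By linear programming duality, the convex cone generated by $\nabla f_i(0)$, $i\in I(u)$, contains $\{0\}\times\mathbb R^r\times\{0\}$. This requires at least $r+1$ generators. Indeed, if there were at most $r$, they would form a basis of that subspace and generate a pointed cone.

Thus $m\ge|I(u)|\ge r+1$, which is impossible if $M\le n$. If $M=n+1$, it forces $I(u)=\{1,\dots,m\}$. Then Lemma 2.5(ii) applies to $-u$ as well, and $W(-u)=W(u)$. One of the curves $\pm su+s^2w$ has negative first coordinate for small $s>0$, and so lies in $S$. Again quadratic growth fails. Hence $f$ is not a witness.

*Step 3: the constraint systems.* For (i), take
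$$g(x):=\|x\|^2\big(\tau(t)^2-\|y\|^2\big).$$
Then $g^{-1}(\mathbb R_-)=S$ and $\rho(x)\le\|x\|^6$.

For (ii), take $g(x):=(x,0)$ and let $C$ be the epigraph of the $1$-Lipschitz function $\theta(\operatorname{dist}(\cdot,S))$. Then
$$\rho(x)\le\theta(\operatorname{dist}(x,S))\le\sqrt2\,\rho(x).$$
So the feasible set is $S$, and $\rho(x)=o(\|x\|^2)$ because $\operatorname{dist}(x,S)\le\|x\|^2$.

Finally, (i) with $M=n+1$ and Theorem 3.2 give $N(n,2)=n+1$. □

If $\theta(s)=s/\log(1/s)$ for small $s>0$, the system in (ii) satisfies $\operatorname{dist}(x,S)\le\kappa_\alpha\rho(x)^\alpha$ near $0$ for every $\alpha\in(0,1)$.

These results also bear on the multiplier condition of [4]. Let $L(x,\lambda,\mu):=\langle\lambda,f(x)\rangle+\langle\mu,g(x)\rangle$ and
$$\mathrm d^2\delta_C(z;\mu)(w):=\liminf_{\substack{t\downarrow0,\ w'\to w\\ z+tw'\in C}}\frac{-2\langle\mu,w'\rangle}{t}.$$
We say that (SOSC) holds if, for every critical direction $u\ne0$, there is a nonzero pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p$ with
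$$\nabla_xL(0,\lambda,\mu)=0,\qquad\nabla^2_{xx}L(0,\lambda,\mu)(u,u)+\mathrm d^2\delta_C(g(0);\mu)(\nabla g(0)u)>0.$$
By [4, Theorem 3.4], (SOSC) implies that the origin is essential of order two.

**Corollary 3.6.** *Let $C=\mathbb R^p_-$. Then (SOSC) is equivalent to quadratic growth for all problems with $m$ objectives of class $C^2$ if and only if $m<m_2(g,C)$. This equivalence holds for every $m$ if and only if $(\mathrm{CQ}_2)$ holds.*

*Proof.* In view of Theorem 3.2, it suffices to check that essentiality implies (SOSC) for this $C$. The argument is classical; compare [2]. Let the $h_i$ be the objectives together with the constraints active at $0$, and let $u\ne0$ be critical. If the origin is essential, Lemma 2.5(ii) shows that $W(u)=\varnothing$.

Farkas' lemma yields $\lambda,\mu\ge0$, with $\mu$ supported on the active constraints, such that $\nabla_xL(0,\lambda,\mu)=0$ and $\nabla^2_{xx}L(0,\lambda,\mu)(u,u)>0$. Since $\mu$ is normal to the convex set $C$ at $g(0)$, the second subderivative term is nonnegative. □

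**Example 3.7.** In the plane, the case $M=3$ of Theorem 3.5(i) is the constraint
$$(x_1^2+x_2^2)\big(\max\{x_1,0\}^4-x_2^2\big)\le0.$$
For every scalar or biobjective $C^2$ problem with this constraint, (SOSC) characterizes quadratic growth at $0$. For $f(x)=(x_2,-x_2,-x_1)$, quadratic growth holds and (SOSC) fails.

## 4. A lower bound for higher orders

For fixed $q$, the bound in Theorem 3.2 is of order $n^{q-1}$. To match it, we construct one curve and many neighboring curves, such that a single objective can separate the first curve from at most one neighbor. The curves are monomial, and their exponents come from the next lemma.

As in [10], the proof creates many ties between sums and breaks them by a quadratic perturbation. Here we must control all comparisons between monomials of degree at most $d$ at once. We write $|\alpha|:=\sum_j\alpha_j$ and
$$E:=\{\alpha\in\mathbb Z^n_+:1\le|\alpha|\le d\}.$$

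**Lemma 4.1.** *Let $d\ge2$ and $s\ge1$ be integers with $n\ge5d^3s$. Put $Z:=\{0,\dots,s-1\}^d$ and $\ast:=(-1,\dots,-1)\in\mathbb Z^d$. There are elements $\alpha^a,\beta^a\in E$ for $a\in Z$, with the $\beta^a$ pairwise distinct, and vectors $\omega^b\in\mathbb Q^n$ for $b\in Z\cup\{\ast\}$, such that:*

(i) *$\omega^b_1=1$ and $1<\omega^b_j<1+1/d$ for $j\ge2$.*

(ii) *Each $\langle\omega^b,\cdot\rangle$ is injective on $E$. We write $\alpha<_b\beta$ if $\langle\omega^b,\alpha\rangle<\langle\omega^b,\beta\rangle$.*

(iii) *For $a\in Z$ and $\alpha,\beta\in E$, the relations $\beta<_\ast\alpha$ and $\alpha<_a\beta$ hold together if and only if $(\alpha,\beta)=(\alpha^a,\beta^a)$.*

*Proof.* By Bertrand's postulate, there is a prime $\pi$ with $2d<\pi<4d$. Let $A$ be the $d\times d$ matrix whose entry $A_{ij}\in\{1,\dots,\pi-1\}$ is the inverse of $i+j$ modulo $\pi$. By Cauchy's determinant formula, every square submatrix of $A$ is nonsingular modulo $\pi$, and hence over $\mathbb Q$. Let $v_1,\dots,v_d$ be the columns of $A$, and let $v_{d+1},\dots,v_{2d}$ be the standard basis of $\mathbb Q^d$. Then any $d$ of these $2d$ vectors are linearly independent.

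Label the coordinates $2,\dots,n$ by pairs $(i,l)$ with $1\le i\le2d$ and $0\le l<s_i$, where $s_i=s$ for $i\le d$ and $s_i\ge4d^2s$ for $i>d$. This is possible because $1+ds+4d^3s\le n$.

For $a\in Z$, let $\alpha^a$ and $\beta^a$ be the indicator vectors of the sets
$$\{(i,a_i):1\le i\le d\}\quad\text{and}\quad\{(d+i,(Aa)_i):1\le i\le d\},$$
respectively. These labels exist, since $0\le(Aa)_i<4d^2s$. The $\beta^a$ are distinct because $A$ is nonsingular.

For $\alpha\in\mathbb Q^n$ and $1\le i\le2d$, put
$$\nu_i(\alpha):=\sum_l\alpha_{(i,l)},\qquad\sigma_i(\alpha):=\sum_ll\,\alpha_{(i,l)}.$$
Let $\mathbf e:=(1,\dots,1,-1,\dots,-1)\in\mathbb Q^{2d}$ have $d$ entries of each sign. Define the linear map
$$\Phi(\alpha):=\Big(\nu(\alpha)+\mathbb Q\mathbf e,\ \sum_{i=1}^{2d}\sigma_i(\alpha)v_i\Big)\in(\mathbb Q^{2d}/\mathbb Q\mathbf e)\times\mathbb Q^d.$$
Then $\Phi(\alpha^a)=\Phi(\beta^a)$. We claim that if $\alpha,\beta\in E$ and $\Phi(\alpha)=\Phi(\beta)$, then

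$$\big(\nu(\alpha),\sigma(\alpha)\big)=\big(\nu(\beta),\sigma(\beta)\big)\quad\text{or}\quad\{\alpha,\beta\}=\{\alpha^a,\beta^a\}\ \text{ for some }a\in Z.\tag{5}$$

Indeed, $\nu(\alpha)-\nu(\beta)=\lambda\mathbf e$ for an integer $\lambda$, and by symmetry we may take $\lambda\ge0$.

If $\lambda=0$, then $\sigma(\alpha)$ and $\sigma(\beta)$ are both supported on $\{i:\nu_i(\alpha)>0\}$, which has at most $d$ elements. The corresponding $v_i$ are independent, so $\sigma(\alpha)=\sigma(\beta)$.

If $\lambda\ge1$, then $\nu_i(\alpha)\ge1$ for all $i\le d$ and $\nu_i(\beta)\ge1$ for all $i>d$. Since $|\alpha|,|\beta|\le d$, we have $\alpha=\alpha^a$ for some $a\in Z$, and $\beta$ is the indicator vector of a set $\{(d+i,l_i):1\le i\le d\}$. The second component of $\Phi$ gives $(l_1,\dots,l_d)=Aa$, so $\beta=\beta^a$. This proves (5).

Choose a rational linear functional $\phi$ that is injective on the finite set $\Phi(E)$. Define the linear forms

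$$F_0(\alpha):=\alpha_1+\Big(1+\frac1{2d}\Big)\sum_{j\ge2}\alpha_j,\qquad F_1(\alpha):=\phi(\Phi(\alpha)),$$

$$F_2^b(\alpha):=\sum_{i\le d}\sum_l\Big((l-b_i)^2-\frac1{2d}\Big)\alpha_{(i,l)},\qquad F_3(\alpha):=\sum_{j\ge2}(d+1)^j\alpha_j,$$

and let $\langle\omega^b,\cdot\rangle:=F_0+\varepsilon F_1+\varepsilon^2F_2^b+\varepsilon^3F_3$.

Only $F_0$ involves $\alpha_1$, so (i) holds for every small rational $\varepsilon>0$. We also take $\varepsilon$ so small that, for all $b$ and all $\alpha,\beta\in E$, the sign of $\langle\omega^b,\alpha-\beta\rangle$ is that of the first of $F_0,F_1,F_2^b,F_3$ that is nonzero at $\alpha-\beta$. On $E$, the value of $F_3$ determines $\alpha_2,\dots,\alpha_n$, and then $F_0$ determines $\alpha_1$. This gives (ii).

The sign of $\langle\omega^b,\alpha-\beta\rangle$ can depend on $b$ only if $F_1(\alpha-\beta)=0$, and then (5) applies. In the first case of (5), expanding the square shows that $F_2^b(\alpha-\beta)$ does not depend on $b$, so neither does the sign. In the second case, $F_0$ and $F_1$ vanish at $\alpha^a-\beta^a$, and
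$$F_2^b(\alpha^a-\beta^a)=\|a-b\|^2-\tfrac12.$$
This number is negative for $b=a$ and positive for every other $b\in Z\cup\{\ast\}$. Hence (iii) holds. □

**Theorem 4.2.** *Let $q\ge3$, let $g(x):=(x,\|x\|^2)$, and let $M$ be an integer with*
$$1\le M\le\Big\lfloor\frac{n}{5(q-1)^3}\Big\rfloor^{q-1}.$$
*Then there is a compact convex semialgebraic set $C\subset\mathbb R^{n+1}$ with $m_q(g,C)=M$.*

*Proof.* Apply Lemma 4.1 with $d:=q-1$ and $s:=\lfloor n/(5d^3)\rfloor$, and choose $Z_0\subset Z$ with $M$ elements. Put
$$\gamma_b(t):=\big(t^{\omega^b_1},\dots,t^{\omega^b_n}\big),\qquad\Gamma_b:=\gamma_b([0,1]),\qquad\Gamma:=\bigcup_{a\in Z_0}\Gamma_a,$$
$$C:=\operatorname{conv}\Big(\{(y,\|y\|^2):y\in\Gamma\}\cup\{(y,\|y\|^2+\|y\|^{2q}):y\in\Gamma_\ast\}\Big).$$
The exponents are rational. Hence $C$ is compact and semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg.

*Step 1: the profiles of the curves.* Suppose that $t_k>0$, $t_k\to0$ and

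$$(x_k)_j=t_k^{\omega_j^b}(1+o(1)),\qquad j=1,\dots,n.\tag{6}$$

By Lemma 4.1(i), $\|x_k\|\sim t_k$ and $x_k/\|x_k\|\to e_1:=(1,0,\dots,0)$. For $\alpha\in E$ we have $x_k^\alpha\sim t_k^{\langle\omega^b,\alpha\rangle}$. These exponents are distinct and less than $d(1+1/d)=q$. Hence $(x_k)$ has the following $q$-profile $\ell_b$.

- If $P$ contains a monomial with exponent in $E$, then $\ell_b(P)$ is infinite. Its sign is that of the coefficient of the $<_b$-least such monomial.
- Otherwise, $\ell_b(P)=P(e_1)$.

*Step 2: the feasible and almost feasible profiles.* For $x\in\mathbb R^n$, the affine function
$$\Lambda_x(y,\zeta):=\zeta-2\langle x,y\rangle+\|x\|^2$$
vanishes at $g(x)$. On the two families of points that generate $C$, its values are $\|y-x\|^2$ and $\|y-x\|^2+\|y\|^{2q}$, respectively. If $g(x)\in C$, one of these values must be zero, so $x\in\Gamma$ (note that $0\in\Gamma$). Thus $S=\Gamma$, and the feasible profiles are exactly the $\ell_a$ with $a\in Z_0$.

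On $C$ we have $\Lambda_x\ge\operatorname{dist}(x,\Gamma\cup\Gamma_\ast)^2$. Using the Lipschitz constant of $\Lambda_x$, we obtain
$$\operatorname{dist}(x,\Gamma\cup\Gamma_\ast)^2\le\sqrt{1+4\|x\|^2}\;\rho(x).$$
Let $(x_k)$ be a null sequence with $\rho(x_k)=o(\|x_k\|^q)$. Along a subsequence, $x_k=\gamma_b(t_k)+o(\|x_k\|^{q/2})$ for a fixed $b\in Z_0\cup\{\ast\}$, and so $t_k\sim\|x_k\|$. Since $\omega_j^b<3/2\le q/2$, this implies (6).

Moreover, $\rho(y)\le\|y\|^{2q}$ on $\Gamma_\ast$. The almost feasible profiles are therefore exactly the $\ell_b$ with $b\in Z_0\cup\{\ast\}$.

By Lemma 2.4, a $C^q$ mapping $f$ is a witness if and only if

$$\max_i\ell_\ast(\hat f_i)\le0\qquad\text{and}\qquad\max_i\ell_a(\hat f_i)>0\quad\forall a\in Z_0.\tag{7}$$

*Step 3: counting objectives.* Suppose that $\ell_\ast(P)\le0<\ell_a(P)$. Since the two values differ, $P$ contains monomials with exponents in $E$. Among these exponents, let $\beta$ be the $<_\ast$-least and $\alpha$ the $<_a$-least. Their coefficients have opposite signs, so $\alpha\ne\beta$. Hence $\beta<_\ast\alpha$ and $\alpha<_a\beta$, and Lemma 4.1(iii) gives $\beta=\beta^a$.

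Since $\beta$ depends only on $P$ and the $\beta^a$ are distinct, $P$ determines $a$. Each objective therefore serves at most one $a$ in (7), and every witness has at least $M$ components.

Conversely, for $a\in Z_0$ let $f_a(x):=x^{\alpha^a}-x^{\beta^a}$. By Lemma 4.1(iii), $\ell_\ast(f_a)=-\infty$ and $\ell_a(f_a)=+\infty$. These $M$ binomials satisfy (7). □

Theorems 3.2 and 4.2 together give the following result.

**Corollary 4.3.** *For $n\ge2$ and $q\ge3$,*
$$\Big\lfloor\frac{n}{5(q-1)^3}\Big\rfloor^{q-1}\le N(n,q)\le\binom{n+q-1}{n}.$$
*In particular, $N(n,q)=\Theta(n^{q-1})$ as $n\to\infty$ with $q$ fixed.*

For $n\ge80$, the choice $q-1=\lfloor(n/10)^{1/3}\rfloor$ gives $N(n,q)\ge2^{\lfloor(n/10)^{1/3}\rfloor}$. So no polynomial in $n$ bounds $N(n,q)$ for all orders at once.

## 5. Conclusions

The condition $(\mathrm{CQ}_2)$ is the weakest assumption on the constraints under which quadratic growth and essential efficiency of second order agree for all $C^2$ objectives. In $n\ge2$ variables, detecting its failure takes exactly $n+1$ objectives in the worst case. At a fixed order $q\ge3$, with $C^q$ objectives, it takes $\Theta(n^{q-1})$.

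We have not determined the exact value of $N(n,q)$ for $q\ge3$. We also do not know whether it stays bounded as $q\to\infty$ with $n$ fixed, or whether the higher-order lower bound holds for polynomial $g$ and polyhedral $C$.

## References

[1] J. P. Penot, "Second-order conditions for optimization problems with constraints", *SIAM J. Control Optim.*, vol. 37, no. 1, pp. 303–318, 1998.

[2] H. Gfrerer, "Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints", *SIAM J. Optim.*, vol. 24, no. 2, pp. 898–931, 2014.

[3] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, "Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems", *SIAM J. Optim.*, vol. 33, no. 4, pp. 2625–2653, 2023.

[4] V.-T. Nguyen and T.-Y. Nguyen, "On the second-order sufficient optimality condition in nonconvex multiobjective optimization problems", *HPU2. Nat. Sci. Tech.*, vol. 3, no. 3, pp. 60–69, 2024, doi: 10.56764/hpu2.jos.2024.3.3.60-69.

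[5] W. Ouyang, J. J. Ye, and B. Zhang, "New second-order optimality conditions for directional optimality of a general set-constrained optimization problem", arXiv:2404.17696, 2024.

[6] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, "Second-order optimality conditions for optimization problems with generalized equation constraints", arXiv:2604.25044, 2026.

[7] G. Haeser and A. Ramos, "Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization", *J. Optim. Theory Appl.*, vol. 187, pp. 469–487, 2020.

[8] O. Stein and M. Volk, "Generalized polarity and weakest constraint qualifications in multiobjective optimization", *J. Optim. Theory Appl.*, 2023, doi: 10.1007/s10957-023-02256-7.

[9] M. Dudík, R. E. Schapire, and M. Telgarsky, "Convex analysis at infinity: An introduction to astral space", arXiv:2205.03260, draft version 2, Jan. 2023.

[10] J. Erickson, "Lower bounds for linear satisfiability problems", *Chicago J. Theoret. Comput. Sci.*, Article 8, 1999.

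[11] N. Ailon and B. Chazelle, "Lower bounds for linear degeneracy testing", *J. ACM*, vol. 52, no. 2, pp. 157–171, 2005.
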